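# A SHORT PROOF THAT SAA STATIONARY POINTS CONVERGE FOR QUALIFIED STOCHASTIC MULTIOBJECTIVE PROGRAMS WITH A VARIATIONAL INEQUALITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Pang, Meng and Wang on stationary points of the sample average approximation (SAA) of a stochastic multiobjective program constrained by a variational inequality. The objectives are locally Lipschitz, the constraint data are smooth, all are locally integrably bounded, and the probability space is nonatomic. The proof needs only the scalar law of large numbers and one normalization of the multipliers. At interior points of the abstract constraint set it gives the theorem under its original hypotheses, several of which prove unnecessary. At boundary points the printed statement is false, as two examples show. There the same proof gives the theorem under a constraint qualification that takes this set into account.

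*Key words and phrases.* Sample average approximation, multiobjective programming, variational inequality, stationary point, graphical convergence.

## 1. Introduction

Write $z=(x,y)\in\mathbb R^n\times\mathbb R^m$. We study the problem

$$
\min\ \mathbb E[\phi(z,\xi)]\quad\text{s.t.}\quad 0\in\mathbb E[F(z,\xi)]+\mathcal N_\Gamma(y),\quad z\in C, \tag{P}
$$

where $\Gamma=\{y\mid \mathbb E[g(y,\xi)]\in\mathcal K\}$, $\mathcal K=\mathbb R^q_-\times\{0\}^{p-q}$, and $C$ is closed. The mappings $\phi,F,g$ take values in $\mathbb R^l,\mathbb R^m,\mathbb R^p$, and $\xi:\Omega\to\Theta$ is a random vector on a complete probability space $(\Omega,\mathcal F,\mathbb P)$. For convex $\Gamma$, the first constraint is a variational inequality with parameter $x$. Given an iid sample $\xi^1,\xi^2,\dots$, put $\mathbb E_N[f(\xi)]=\frac1N\sum_{k=1}^N f(\xi^k)$. Replacing every $\mathbb E$ in (P) by $\mathbb E_N$ gives the problem (SAA-P).

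Pang, Meng and Wang [9] express the first order conditions of the two problems through set-valued mappings $\mathcal A$ and $\mathcal A^N$. Their main result [9, Theorem 3.5] asserts that the graphical outer limit of $\mathcal A^N$ lies in $\mathcal A$, and that cluster points of stationary points of (SAA-P) are stationary for (P). Their argument follows the graphical approach of Xu and Ye [14]. It involves calmness and coderivative formulas for the normal cone mappings, a separate bound on the multipliers, the law of large numbers for random sets [1], and a stability theorem for generalized equations.

The delicate point is the average of subdifferentials at points that move with the sample. The law in [1] concerns a fixed point, and Tian and Royset [12] showed that its uniform version fails. The standard remedies are the set-valued laws of Shapiro and Xu [11] and of Norkin and Wets [8]. Le [5] recently proved such a law for weakly convergent measures, assuming joint outer semicontinuity in $(z,\xi)$, which is not available here. Li, Wang and Chen [6] treat smooth multiobjective problems over a fixed convex set.

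The proof below uses no set-valued or uniform law of large numbers, no calmness and no coderivative chain rule. It has two steps.

1. One scalar lemma, applied to the smooth data and to a difference quotient of $\phi$, shows that the first order system is preserved under limits.
2. The system is positively homogeneous. A single normalization therefore bounds the multipliers and yields both assertions together.

The ingredients have clear precedents. The scalar lemma is Wald's argument [13], which also gives one half of the epigraphical law of large numbers [2]. Support functions are used for set-valued laws in [1, 5, 11]. Milz [7] studies SAA stationary points of Clarke regular integrands through the epigraphical law and Clarke's directional derivative. Normalizing multipliers is classical. Our contribution is the short, complete argument obtained by combining these devices, together with the following correction.

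**The printed theorem cannot be proved at all boundary points of $C$, because it is false there in general.** The rank condition of [9] ignores $C$. The proof of [9, Theorem 3.3] gives the term $\alpha^N\mathcal N_C(z^N)$ the limit $0$ as $\alpha^N\downarrow0$, although scaling does not shrink a cone. We prove the theorem under two conditions (Q1) and (Q2). Both follow from that rank condition at interior points of $C$, and in general neither can be omitted.

Section 2 contains the background and two lemmas. Section 3 proves the theorem, and Section 4 gives the counterexamples.

## 2. Preliminaries

We write $\mathcal J$ for the Jacobian, and $\mathcal N_S$ and $\partial f$ for the limiting normal cone and subdifferential [10]. By convention $\mathcal N_S(s)=\emptyset$ for $s\notin S$. The Aumann expectation $\mathbb E[S]$ of a random set $S$ is the set of expectations of its integrable selections. Besides Kolmogorov's strong law, we quote three standard facts. None of them concerns sampling.

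**(F1)** If $S$ is closed, then $\mathcal N_S$ is cone-valued and has a closed graph [10, Propositions 6.5 and 6.6].

**(F2)** If $f$ is $\kappa$-Lipschitz near $z$, then $\partial f(z)$ is a nonempty compact subset of the ball of radius $\kappa$, and
$$
\max_{v\in\partial f(z)}\langle v,h\rangle=f^\circ(z;h):=\limsup_{z'\to z,\ t\downarrow0}\frac{f(z'+th)-f(z')}{t}
$$
[10, Chapter 9]. If $f(z,\xi)$ is locally Lipschitz in $z$ and measurable in $\xi$, then $\partial f(z,\xi)$, taken with respect to $z$, is measurable in $\xi$ [10, Theorem 14.56].

**(F3)** Let $\mathbb P$ be nonatomic. Let $S$ be a measurable, integrably bounded random set with nonempty compact values in a Euclidean space. Then $\mathbb E[S]$ is compact and convex, and its support function is $h\mapsto\mathbb E[\max_{v\in S}\langle v,h\rangle]$; see [3] and [4, Section D.II.4].

Let $G=\operatorname{gph}\mathcal N_{\mathcal K}$, which is closed. By the definition of the coderivative, $\eta\in D^*\mathcal N_{\mathcal K}(a,d)(\beta)$ means $(\eta,-\beta)\in\mathcal N_G(a,d)$.

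**Lemma 2.1.** *If $(\eta,-\beta)\in\mathcal N_G(a,d)$ and $a_i<0$, then $d_i=\eta_i=0$.*

*Proof.* Since $d\in\mathcal N_{\mathcal K}(a)$, we have $d_i=0$. A point of $G$ near $(a,d)$ stays in $G$ when its coordinate $a_i$ is changed slightly in either direction. Hence the corresponding coordinate of every regular normal at such a point is zero, and this persists in the limit. ∎

Throughout, $N\to\infty$ may be taken along any subsequence. Events of probability one will not depend on the points or sequences considered.

**Lemma 2.2.** *Let $W$ be a nonempty subset of a Euclidean space. Let $H:W\times\Theta\to\mathbb R$ be continuous in $\zeta\in W$ and measurable in $\xi$, with $|H|$ dominated by an integrable function of $\xi$ on each bounded subset of $W$. For $\zeta\in\operatorname{cl}W$ put*
$$
H^*(\zeta,\xi)=\lim_{\delta\downarrow0}\ \sup\{H(\zeta',\xi)\mid \zeta'\in W,\ \|\zeta'-\zeta\|<\delta\}.
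$$
*Then, with probability one, whenever $\zeta^N\to\zeta$ in $\operatorname{cl}W$,*
$$
\limsup_{N\to\infty}\mathbb E_N[H^*(\zeta^N,\xi)]\le\mathbb E[H^*(\zeta,\xi)].
$$

*Proof.* Consider the countably many open balls $B$ that meet $W$ and have rational center and radius. Put $H_B(\xi)=\sup_{\zeta'\in B\cap W}H(\zeta',\xi)$. By continuity this is a supremum over a countable set, so $H_B$ is measurable, and it is integrable by domination. With probability one, $\mathbb E_N[H_B]\to\mathbb E[H_B]$ for all these balls.

If $\zeta\in B$, then $\zeta^N\in B$ for large $N$, so $H^*(\zeta^N,\cdot)\le H_B$. The upper limit in question is therefore at most $\mathbb E[H_B]$. As $B$ shrinks to $\zeta$, we have $H_B\to H^*(\zeta,\cdot)$ pointwise, and dominated convergence finishes the proof. ∎

## 3. Asymptotic convergence of stationary points

We first write out the first order conditions of the two problems, and then pass from one to the other.

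### 3.1. First order condition for the true problem

**Assumption 3.1.** The probability space is nonatomic, and $\phi,F,g$ are measurable in $\xi$. For every $\xi$, the mapping $F(\cdot,\xi)$ is $C^1$ and $g(\cdot,\xi)$ is $C^2$. On each bounded set, some integrable $\kappa(\xi)$ is a Lipschitz constant of $\phi(\cdot,\xi)$ and bounds the norms of $\phi$, $F$, $\mathcal JF$, $g$, $\mathcal Jg$ and $\nabla^2g_i$.

After a null set is discarded, this follows from the standing hypotheses of [9], whose dominating functions are understood to be integrable. We require the bounds only locally. A global bound, as printed in [9, (A3)], would make every convex $g_i$ constant in $y$.

Put
$$
\Psi(z)=\mathbb E[F(z,\xi)],\qquad r(y)=\mathbb E[g(y,\xi)],\qquad \mathcal L(z,d)=\Psi(z)+\mathcal Jr(y)^Td,\qquad\phi_\mu=\langle\mu,\phi\rangle .
$$
By dominated convergence, $\Psi$ is $C^1$, $r$ is $C^2$, and their derivatives may be taken under the expectation. Define $\mathcal A_\mu(z,u)$ as the set of vectors $w$ for which some $d,\eta\in\mathbb R^p$ satisfy

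$$
\mathcal L(z,d)=0,\qquad(\eta,-\mathcal Jr(y)u)\in\mathcal N_G(r(y),d), \tag{1}
$$
$$
w\in\mathbb E[\partial\phi_\mu(z,\xi)]+\mathcal J_z\mathcal L(z,d)^Tu+(0,\mathcal Jr(y)^T\eta)+\mathcal N_C(z). \tag{2}
$$

Since $\mathcal J_z\mathcal L(z,d)^Tu=\mathcal J\Psi(z)^Tu+(0,\sum_id_i\nabla^2r_i(y)u)$, this is the mapping (27) of [9], with the coderivative written out. For fixed $(z,d)$, the system (1)–(2) is preserved when $(\mu,u,\eta,w)$ is multiplied by a positive number.

A point $z$ is *stationary* for (P), with weight $\mu\ne0$ and multiplier $u$, if $0\in\mathcal A_\mu(z,u)$. This is condition (8) of [9]. By homogeneity we always take $\|\mu\|=1$ for a stationary point.

Fix $\bar z=(\bar x,\bar y)\in C$ and let $I=\{i\mid r_i(\bar y)=0\}$ be its active set. We use two conditions.

**(Q1)** If $\eta_i=0$ for $i\notin I$ and $0\in(0,\mathcal Jr(\bar y)^T\eta)+\mathcal N_C(\bar z)$, then $\eta=0$.

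**(Q2)** If $0\in\mathcal A_0(\bar z,u)$, then $u=0$.

They are conditions of the usual "no nonzero abnormal multiplier" type; compare [15]. Because $0\in\mathcal N_C(\bar z)$, (Q1) implies that the gradients $\nabla r_i(\bar y)$, $i\in I$, are linearly independent.

### 3.2. First order condition for the SAA problem

Replacing $\mathbb E$ by $\mathbb E_N$ defines $\Psi_N$, $r_N$, $\mathcal L_N$, the system $(1_N)$–$(2_N)$ and the mapping $\mathcal A^N_\mu$. Sample averages of sets are Minkowski averages. Stationarity for (SAA-P) means $0\in\mathcal A^N_\mu(z,u)$, which is condition (20) of [9].

**Proposition 3.2.** *Under Assumption 3.1, the following hold with probability one.*

(a) *If $z^N\to z$, then $\Psi_N,\mathcal J\Psi_N,r_N,\mathcal Jr_N,\nabla^2r_{N,i}$ evaluated at $z^N$ converge to $\Psi,\mathcal J\Psi,r,\mathcal Jr,\nabla^2r_i$ evaluated at $z$.*

(b) *If solutions $(z^N,d^N,\mu^N,u^N,\eta^N,w^N)$ of $(1_N)$–$(2_N)$ converge to $(z,d,\mu,u,\eta,w)$, then the limit solves (1)–(2).*

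*Proof.* (a) Apply Lemma 2.2 to each entry of $\pm F,\pm\mathcal JF,\pm g,\pm\mathcal Jg,\pm\nabla^2g_i$. These functions are continuous on the whole space, so $H^*=H$.

(b) By (a) and (F1), $(1_N)$ passes to the limit. Write $(2_N)$ as
$$
w^N=v^N+b^N+\nu^N,\qquad v^N\in\mathbb E_N[\partial\phi_{\mu^N}(z^N,\xi)],\quad\nu^N\in\mathcal N_C(z^N),
$$
where $b^N$ is the sum of the two middle terms. By (a), $b^N$ converges to the corresponding sum $b$ in (2).

Now apply Lemma 2.2 to
$$
H(\mu,z,h,t,\xi)=t^{-1}\langle\mu,\phi(z+th,\xi)-\phi(z,\xi)\rangle,\qquad t>0 .
$$
On bounded sets, $|H|\le\kappa(\xi)\|\mu\|\|h\|$, and $H$ is Lipschitz in $(\mu,h)$ uniformly in $(z,t)$. Hence $H^*(\mu,z,h,0,\xi)=\phi_\mu^\circ(z,\xi;h)$. Together with (F2), the lemma gives, for every $h$,
$$
\limsup_N\langle v^N,h\rangle\le\limsup_N\mathbb E_N[\phi^\circ_{\mu^N}(z^N,\xi;h)]\le\mathbb E[\phi_\mu^\circ(z,\xi;h)].
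$$
Taking for $h$ the coordinate vectors and their negatives shows that $v^N$ is bounded, so $v^N\to v$ along a subsequence. By (F2) and (F3), the right side is the support function of the compact convex set $\mathbb E[\partial\phi_\mu(z,\xi)]$. Thus $v$ belongs to this set. Finally $\nu^N\to w-v-b$, which lies in $\mathcal N_C(z)$ by (F1). This is (2). ∎

### 3.3. Convergence of stationary points

By definition, $w\in(\text{g-}\limsup_N\mathcal A_\mu^N)(\bar z,\bar u)$ if, along a subsequence, there are $(z^N,u^N,w^N)\to(\bar z,\bar u,w)$ with $w^N\in\mathcal A^N_\mu(z^N,u^N)$.

**Theorem 3.3.** *Under Assumption 3.1, with probability one, the following hold at every $\bar z\in C$ satisfying (Q1).*

(i) *For all $\mu$ and $\bar u$,*
$$
(\text{g-}\limsup\nolimits_N\mathcal A_\mu^N)(\bar z,\bar u)\subset\mathcal A_\mu(\bar z,\bar u).
$$

(ii) *Let $\bar z$ be a cluster point of stationary points $z^N$ of (SAA-P), with weights $\mu^N$ and multipliers $u^N$. If (Q2) holds, or if $u^N$ is bounded, then $\bar z$ is stationary for (P), with a weight that is a cluster point of $\mu^N$.*

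*Proof.* We work on the event of Proposition 3.2. Suppose that, along a subsequence,
$$
w^N\in\mathcal A^N_{\mu^N}(z^N,u^N),\qquad(z^N,\mu^N,w^N)\to(\bar z,\mu,w),
$$
and that either (Q2) holds or $u^N$ is bounded. We show that $w\in\mathcal A_\mu(\bar z,u)$ for some cluster point $u$ of $u^N$. This gives (i) when $\mu^N=\mu$ and $u^N\to\bar u$. It gives (ii) when $w^N=0$, after extracting a convergent subsequence of the unit vectors $\mu^N$.

Choose $d^N,\eta^N$ satisfying $(1_N)$–$(2_N)$. The vectors $r_N(y^N)\in\mathcal K$ converge to $r(\bar y)$, so $r_i(\bar y)<0$ for $i\notin I$. By Lemma 2.1, $d_i^N=\eta_i^N=0$ for $i\notin I$ and large $N$. Let $P_N$ consist of the rows of $\mathcal Jr_N(y^N)$ indexed by $I$. Its limit has full row rank by (Q1). Solving $\mathcal L_N(z^N,d^N)=0$ gives
$$
d_I^N=-(P_NP_N^T)^{-1}P_N\Psi_N(z^N)
$$
for large $N$. Hence $d^N$ converges, say to $d$.

Put $\tau^N=(1+\|u^N\|+\|\eta^N\|)^{-1}$. Along a further subsequence,
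$$
(\tau^N,\tau^Nu^N,\tau^N\eta^N)\to(\tau,u',\eta'),\qquad\tau+\|u'\|+\|\eta'\|=1. \tag{3}
$$
Multiply $(\mu^N,u^N,\eta^N,w^N)$ by $\tau^N$ and apply Proposition 3.2(b). We find that $(\bar z,d,\tau\mu,u',\eta',\tau w)$ solves (1)–(2).

Suppose $\tau=0$. Then $0\in\mathcal A_0(\bar z,u')$, and $u'=0$ either by (Q2) or by the boundedness of $u^N$. Now (2) reads $0\in(0,\mathcal Jr(\bar y)^T\eta')+\mathcal N_C(\bar z)$, so $\eta'=0$ by (Q1). This contradicts (3).

Therefore $\tau>0$ and $u^N\to u'/\tau$. Dividing by $\tau$ gives $w\in\mathcal A_\mu(\bar z,u'/\tau)$. ∎

We now recover the statement of [9]. There one has $\bar d\in\mathcal N_{\mathcal K}(r(\bar y))$ with $\mathcal L(\bar z,\bar d)=0$, and [9, Assumption 3.3] requires full row rank of
$$
M=\begin{bmatrix}\mathcal J_x\mathcal L(\bar z,\bar d)&\mathcal J_y\mathcal L(\bar z,\bar d)\\0&\mathcal Jr_I(\bar y)\end{bmatrix}.
$$
The lower rows are labelled $I\cup J$ in [9]. The proof of [9, Proposition 9] shows that the equalities and the active inequalities are meant.

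**Corollary 3.4** (cf. [9, Theorem 3.5]). *Under Assumption 3.1, the following holds with probability one. Suppose that $M$ has full row rank at $\bar z$, and that $\bar z\in\operatorname{int}C$ or, more generally, that the row space of $M$ meets $\mathcal N_C(\bar z)$ only at $0$. Then the inclusion in Theorem 3.3(i) holds. If $\bar z$ is a cluster point of stationary points of (SAA-P), it is stationary for (P). If those points share a weight $\mu^*$, then $\bar z$ has that weight too.*

*Proof.* By hypothesis, $0\in M^T(u,\eta_I)+\mathcal N_C(\bar z)$ forces $(u,\eta_I)=0$. Taking $u=0$ gives (Q1). By Lemma 2.1, $d$ and $\eta$ vanish outside $I$ in any solution of (1) at $\bar z$, and linear independence then gives $d=\bar d$. So (Q2) holds as well. ∎

**Remark.** Several hypotheses of [9] were not used: strict complementarity, full rank of $\mathcal JF(\bar z,\xi)$, Lipschitz continuity of the derivatives, convexity of $C$ and of the $g_i$, and optimality of $\bar z$. The weights may vary with $N$. If $I=\emptyset$ or $C=X\times\mathbb R^m$, then (Q1) follows from the rank of $M$ even at boundary points of $C$.

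## 4. Counterexamples at the boundary

Let $l=1$ and let $\xi$ be uniform on $[-1,1]$. Put $s_N=\mathbb E_N[\xi]$. With probability one, $s_N\to0$ and $s_N\ne0$ for all $N$.

In both examples $\bar z=0$ is optimal for (P), $C$ is a linear subspace, and Assumption 3.1 holds. Strict complementarity holds, and $M$ and $\mathcal JF(0,\xi)$ have full row rank. Thus the hypotheses of [9, Theorem 3.5] are met, with the bounds in (A3) read locally.

**Example 1** ((Q2) cannot be omitted). Take $n=m=1$, $\Gamma=\mathbb R$ and
$$
C=\{y=0\},\qquad\phi=x,\qquad F=y+x^2-\xi x .
$$
The origin is the only feasible point of (P). Here $M=(0\ \ 1)$, and (Q1) is vacuous. We have
$$
\mathcal A_\mu(0,u)=\{\mu\}\times\mathbb R,\qquad\mathcal A_1^N(0,u)=\{1-s_Nu\}\times\mathbb R .
$$
So the origin is stationary for every sample problem, with $u^N=1/s_N$, but it is not stationary for (P).

If $\phi$ and $F$ are multiplied by a smooth compactly supported function equal to $1$ near the origin, the example satisfies even the global bounds printed in [9]. The origin is then an isolated feasible point, hence still a local solution.

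**Example 2** ((Q1) cannot be omitted, even for bounded $u^N$). Take $n=m=2$, $p=q=1$ and
$$
C=\{y_2=0\},\qquad\phi=y_1,\qquad F=(x_1,\,x_2-1),\qquad g=y_2+y_1^2-\xi y_1 .
$$
Every feasible point of (P) has $y=0$, so the origin is optimal. We have $\mathcal L(z,d)=(x_1+2dy_1,\ x_2-1+d)$ and $\bar d=1$. The rows of $M$ are $(1,0,2,0)$, $(0,1,0,0)$ and $(0,0,0,1)$.

Since $\mathcal N_G(0,1)=\mathbb R\times\{0\}$, the set $\mathcal A_\mu(0,u)$ is empty unless $u_2=0$. In that case
$$
\mathcal A_\mu(0,u)=\{(u_1,\,0,\,\mu+2u_1)\}\times\mathbb R .
$$
Thus $0\in\mathcal A_\mu(0,u)$ only for $\mu=0$ and $u=0$. So (Q2) holds, and the origin is not stationary.

On the other hand, $z^N=(s_N,0,0,0)$, $d^N=1$, $u^N=0$ and $\eta^N=1/s_N$ satisfy $(1_N)$. They also satisfy $(2_N)$ with $\mu=1$ and $w=0$, because
$$
(0,0,1,0)+s_N^{-1}(0,0,-s_N,1)+(0,0,0,-s_N^{-1})=0 .
$$
Hence the stationary points $z^N$ converge to a nonstationary point. Moreover, $0$ belongs to $(\text{g-}\limsup_N\mathcal A_1^N)(0,0)$ but not to $\mathcal A_1(0,0)$. Both assertions of [9, Theorem 3.5] fail in this example.
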